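# Generalized Scalar-on-Tensor Regression with Structured Inputs: The Computational Price of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar-on-tensor regression is used because its inputs have multiway structure, yet its computational theory mostly concerns inputs with independent entries. For such inputs, of order $m$ and side $p$, known efficient methods need about $p^{m/2}$ samples, although the model has $O(p)$ parameters. This paper studies inputs that are Tucker tensors with an arbitrary core and independent Gaussian factors, when a fraction $q$ of the responses are outliers that may depend on the input. We identify an explicit sample size, determined by $q$ and the effective ranks of the matricizations of the core. For Gaussian and Poisson responses, coefficients of bounded CP rank and norm, and $q$ below a constant, a polynomial-time estimator reaches any fixed accuracy at this sample size. We prove a lower bound for low-degree polynomial tests that matches it up to logarithmic factors in the sample size and in $q$. For sums of $K$ outer products, the threshold is $\min(pK,p^{m/2})$ when $q$ is well below $K^{-1/2}$, and $p^{m/2}$ when $q$ is well above it. Thus a vanishing fraction of outliers can restore a barrier that structure had removed. When every mode has bounded effective rank, nearly linear sample size suffices even with a small constant fraction of outliers in the inputs.

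**Keywords:** Robust estimation, Tensor regression, Structured inputs, Statistical-computational gap.

## 1 Introduction

Image streams and multichannel profiles are routinely used to predict a scalar, such as the lifetime of a machine. Generalized scalar-on-tensor regression (Zhou et al., 2013) makes this possible with few observations by giving the coefficient tensor low rank. Konyar et al. (2025) added gross errors to this model and proposed an L$q$-likelihood estimator. Their aim was to exploit the structure of the inputs and resist outliers at the same time. Their theorems treat fixed dimension without outliers and do not cover computation. They leave outliers in the inputs for future work. This article asks when the two aims are computationally compatible.

For inputs with independent Gaussian entries, efficient tensor regression methods use about $p^{m/2}$ samples (Zhang et al., 2020; Han et al., 2022). Statistical query and low-degree lower bounds indicate that this is necessary (Diakonikolas et al., 2023; Luo and Zhang, 2024). Less is known for structured inputs. Hao et al. (2020) studied rank-one inputs. Chen and Meka (2020) learned nondegenerate low-rank polynomials of a Gaussian vector from a nearly linear number of clean samples. Sums of outer products are used as random projections (Rakhshan and Rabusseau, 2020). To our knowledge, no threshold was known between rank-one inputs and independent entries, even without outliers.

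In robust regression, Song et al. (2026) analyzed nonconvex estimators for low tubal rank. Diakonikolas et al. (2026) showed that input-dependent response outliers limit the accuracy of efficient linear regression. Li et al. (2023) gave statistical query evidence that corrupted Gaussian inputs make matrix sensing require quadratically many samples.

This paper determines the threshold, in the low-degree sense and up to logarithms, for every Tucker input model with Gaussian factors and Gaussian or Poisson responses. The mechanism is simple. If a matricization of the input has effective rank $r$, its Gram matrix changes the variance of the response by about $r^{-1/2}$. This reveals some factors of the coefficient through a matrix problem, and those factors make the others cheaper to find. Outliers can erase the effect once $q$ is well above $r^{-1/2}$.

Several ingredients have precedents:

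- Response-weighted second moments go back to Li (1992).
- Stagewise recovery, and its min-max cost, appear in leap complexity (Abbe et al., 2023; Damian et al., 2025; Diakonikolas et al., 2025). That work treats few indices, whereas the number of latent indices here is unrestricted.
- Our likelihood expansion follows Damian et al. (2024) and Joshi et al. (2025). Using outliers to cancel moments is standard in robust statistics.
- The effective ranks are reciprocals of the squared contraction norms of Nualart and Peccati (2005). Lemma 1 is related to second-order Poincaré inequalities (Chatterjee, 2009).

Section 2 fixes notation and Section 3 describes the model. Section 4 presents the estimator and Section 5 states the theorems. Section 6 evaluates the threshold on examples, and Sections 7 and 8 discuss and conclude. The proofs are in the Supplementary Materials after the references.

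## 2 Tensor Notation and Multilinear Algebra

Let $[m]=\{1,\dots,m\}$ with $m\ge3$ fixed. The symbols $\circ$, $\otimes$ and $\times_j$ denote the outer, Kronecker and mode-$j$ products. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

For a tensor $\mathcal T$ and $J\subseteq[m]$, let $\mathbf T_{(J)}$ be the matricization whose rows are indexed by the modes in $J$. Define

$$\rho_J(\mathcal T)=\mathbf T_{(J)}\mathbf T_{(J)}^\top,\qquad \pi_J(\mathcal T)=\|\rho_J(\mathcal T)\|_F^2,\qquad \tau_J(\mathcal T)=2^{|J|}\|\rho_J(\mathcal T)^{\rm sym}\|_F^2 .$$

Here "sym" is the average over all ways of transposing a subset of the modes, so $\tau_J\le2^m\pi_J$. When $\|\mathcal T\|_F=1$, we call $1/\pi_J$ the *effective rank* of $\mathbf T_{(J)}$.

## 3 Review of the Regression Model, with Structured Inputs

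We observe $N$ independent copies of $(y,\mathcal X)$. The response follows the gross error model of Konyar et al. (2025):

$$y\mid\mathcal X\sim(1-q)f_z+q\,g(\cdot\mid\mathcal X),\qquad z=\langle\mathcal X,\mathcal B\rangle,\qquad f_\theta(y)=d(y)e^{y\theta-b(\theta)}. \tag{1}$$

The outlier distribution $g$ is arbitrary. The family is known and defined for all real $\theta$, and a known intercept can be absorbed into it. We assume that for each $y$, the function $\theta\mapsto f_\theta(y)$ and its first two derivatives are bounded. The Gaussian, Poisson and Bernoulli families qualify.

The input is

$$\mathcal X=\mathcal S\times_1\mathbf G_1\cdots\times_m\mathbf G_m,\qquad \|\mathcal S\|_F=1. \tag{2}$$

The matrices $\mathbf G_j\in\mathbb R^{p\times k_j}$ have independent $N(0,1)$ entries. They are unobserved and are drawn afresh for each observation. The deterministic core $\mathcal S$ and its dimensions $k_j$ are arbitrary and may depend on $p$. We abbreviate $\pi_J=\pi_J(\mathcal S)$ and $\tau_J=\tau_J(\mathcal S)$.

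Every such input is isotropic: $\mathbf E\langle\mathcal X,\mathcal T\rangle^2=\|\mathcal T\|_F^2$. A diagonal core with $K$ equal entries gives a normalized sum of $K$ Gaussian outer products. Independent entries arise in the limit $K\to\infty$.

## 4 Robust Estimation from Structured Inputs

### 4.1 The Critical Sample Size

Think of $A\subsetneq[m]$ as the set of modes whose factor subspaces have been recovered. For $\kappa\ge0$, allow two kinds of moves.

- A **variance move** goes from $A$ to $A\cup J$, where $J\not\subseteq A$ and $\pi_J\ge\kappa$. It costs $p^{|J\setminus A|}/\pi_J$.
- The **mean move** goes from $A$ to $[m]$. It costs $p^{(m-|A|)/2}$.

Define

$$N^*(\kappa)=\min_{\text{sequences of moves from }\emptyset\text{ to }[m]}\ \ \max_{\text{moves in the sequence}}\ \text{cost}. \tag{3}$$

We always have $p\le N^*(\kappa)\le p^{m/2}$. The threshold will be $N^*(\kappa)$ with $\kappa$ about $q^2$.

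### 4.2 The Estimator

For nonempty $I\subseteq[m]$, let $\mathcal P_I$ be the orthogonal projection onto matrices that are symmetric and traceless in each mode of $I$. Put

$$\mathbf H_I(\mathcal X)=p^{-(m-|I|)}\,\mathcal P_I\,\rho_I(\mathcal X).$$

The estimator uses two bounded scores $\psi_1,\psi_2$. Keep at most $p^m$ observations, and split them into $2m+1$ equal batches. Start with subspaces $U_j=\{0\}$ of $\mathbb R^p$. Run $m$ rounds, each with two fresh batches. In each round, $\boldsymbol\Pi_l$ projects onto $U_l$ as it stood at the start of the round, and both steps below are performed.

1. **Variance step.** For every $A\subsetneq I\subseteq[m]$ and $j\in I\setminus A$, average $\psi_2(y_i)\mathbf H_I(\mathcal X_i)$ over the first batch. Take the trace against $\boldsymbol\Pi_l$ in each mode $l\in A$. Replace the result by its best approximation of rank $2^mR^2$, and trace out all modes except $j$. Add the $R$ leading left singular vectors to $U_j$.
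2. **Mean step.** For every $A\subsetneq[m]$ and $j\notin A$, average $\psi_1(y_i)\,\mathcal X_i\times_{l\in A}\boldsymbol\Pi_l$ over each batch. Let $\mathbf M_1,\mathbf M_2$ be the mode-$j$ matricizations. Add the $R$ leading left singular vectors of $\mathbf M_1\mathbf M_2^\top$ to $U_j$.

The estimate $\hat{\mathcal B}$ is the average of $\psi_1(y_i)\mathcal X_i$ over the last batch, projected onto the final $U_1\otimes\cdots\otimes U_m$. The running time is polynomial in $p$. Neither the core nor $q$ is used.

### 4.3 Selection of Tuning Parameters

The integer $R$ is an upper bound on the CP rank. For a bounded score $\psi$, write $\varphi(\theta)=\mathbf E_\theta\psi(y)$. Call the family *rich* if every continuous compactly supported function on $\mathbb R$ is a uniform limit of such functions $\varphi$, and also a uniform limit of their second derivatives. The Gaussian and Poisson families are rich (Section S1).

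If $\|\mathcal B\|_F\le s$, each moment of $z$ is bounded uniformly over cores. Approximating cut-off versions of $\theta$ and of the constant $2$ therefore gives, for any $\delta>0$, bounded scores with $\varphi_2''$ bounded and

$$\|\varphi_1(z)-z\|_2\le\delta,\qquad \|\varphi_2''(z)-2\|_4\le\delta. \tag{4}$$

These scores depend only on the family, $m$, $s$ and $\delta$.

## 5 Asymptotic Analysis

Both the upper and lower bounds rest on the following lemma. It bounds how much a set of modes can reveal about a smooth even function of the index. We write $\mathbf E_j$ for integration over $\xi_j$ alone.

**Lemma 1.** *Let $z=\langle\mathcal T,\xi_1\circ\cdots\circ\xi_m\rangle$ with independent standard Gaussian vectors $\xi_l$. Let $j\in I\subseteq[m]$ and $w=\nabla_{\xi_j}z$. Let $w'$ be obtained from $w$ by redrawing the $\xi_l$ with $l\notin I$. Then*

$$\pi_I(\mathcal T)\le\mathbf E\langle w,w'\rangle^2=\tfrac12\sum_{L:\ j\in L\subseteq I}\tau_L(\mathcal T). \tag{5}$$

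*If $\chi$ is even with bounded second derivative and $F=\mathbf E[\chi(z)\mid\xi_I]$, then*

$$\mathbf E(F-\mathbf E_jF)^2\le C_m\|\chi''(z)\|_4^2\;\mathbf E\langle w,w'\rangle^2. \tag{6}$$

All limits below are as $p\to\infty$, uniformly over the core and the other unspecified quantities.

**Theorem 1.** *Fix $m,R,s$, an accuracy $\eta>0$, and a rich family. There are scores $\psi_1,\psi_2$ and a constant $C_0$ with the following property. Assume (1) and (2), where $\mathcal B$ has CP rank at most $R$, $\|\mathcal B\|_F\le s$, and $q\le1/C_0$. If*

$$N\ge N^*(C_0q^2)\,\log^{C_0}p,$$

*then $\|\hat{\mathcal B}-\mathcal B\|_F\le\eta$ with probability tending to one.*

No incoherence or condition number assumption is needed.

For the converse, a statistic has *degree $\ell$* if it is a polynomial of degree at most $\ell$ in the entries of $\mathcal X_1,\dots,\mathcal X_N$. Its coefficients may be arbitrary functions of all the responses.

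**Theorem 2.** *Fix $m$ and any family as in Section 3. There is a constant $C_1$ such that, for every core and every $q\in[p^{-m},1/2]$, the following objects exist:*

- *a law $\mathbb P$ of the sample, obtained by drawing a random rank-one $\mathcal B$ of unit norm and then sampling from (1) and (2) with suitable outliers;*
- *a law $\mathbb Q$ of i.i.d. observations with inputs (2), under which $\mathbf E[\psi(y)\mathcal X]=0$ for every bounded $\psi$.*

*If $N\ell^m\le N^*(q^2/\log^{C_1}p)/\log^{C_1}p$, every statistic $T$ of degree $\ell$ with finite $\mathbb Q$-variance satisfies*

$$|\mathbf E_{\mathbb P}T-\mathbf E_{\mathbb Q}T|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}T}.$$

*For logistic regression with zero intercept, the same holds with $p^{m/2}$ in place of $N^*$, for every core.*

This is the usual low-degree evidence of hardness (Kunisky et al., 2019). It bears on estimation because, for a rich family and small $q$, an accurate estimator yields a test. On held-out data, the mean of $\psi_1(y)\langle\mathcal X,\hat{\mathcal B}\rangle/\|\hat{\mathcal B}\|_F$ is near one under $\mathbb P$ and zero under $\mathbb Q$.

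The case $q=p^{-m}$ represents clean data. The sample then contains no outlier with probability tending to one, and the critical size equals $N^*(0)$.

Without computational limits, $N=O(p)$ suffices under the assumptions of Theorem 1, for every core. The parameter set has a $\delta$-net of size $e^{O(p)}$. Median-of-means estimates $\mathbf E[\psi_1(y)\langle\mathcal X,\mathcal T\rangle]$ within $\delta$ for all $\mathcal T$ in the net. By (4), minimizing $\|\mathcal T\|_F^2$ minus twice this estimate gives error $O(\sqrt\delta)$ for small $q$.

The last result allows outliers in the inputs.

**Theorem 3.** *Fix $m,R,s,\eta,\pi_0>0$ and a rich family. There are a constant $C_2$ and a polynomial-time estimator with the following property. Suppose $\pi_{\{j\}}\ge\pi_0$ for all $j$, and $\mathcal B$ is as in Theorem 1. Let the observations be i.i.d., following the outlier-free model with probability $1-q$ and an arbitrary joint law of $(y,\mathcal X)$ otherwise. If $q\le1/C_2$ and $N\ge p\log^{C_2}p$, the Frobenius error is at most $\eta$ with probability tending to one.*

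## 6 Performance Evaluation on Specific Input Models

Table 1 evaluates (3) for $0\le\kappa\le1$.

**Table 1:** Critical sample sizes.

| Input | $N^*(\kappa)$ |
|---|---|
| Sum of $K$ outer products | $\min(pK,p^{m/2})$ if $\kappa K\le1$; otherwise $p^{m/2}$ |
| Any order-three core, with $r=\min_j1/\pi_{\{j\}}$ | $\min(pr,p^{3/2})$ if $\kappa r\le1$; otherwise $p^{3/2}$ |
| A vector times a sum of $K\ge p^m$ outer products of order $m-1$ | $p^{(m-1)/2}$ |

In the first row, $\pi_J=1/K$ for every nonempty proper $J$, so modes can be recovered one at a time. In the second row, recovering one mode leaves a mean move of cost $p$. In the third row, one mode costs $p$ and the mean move then dominates.

For example, take $m=6$ and $K=p^{0.1}$. At $q=p^{-0.06}$, about $p^{1.1}$ observations suffice in polynomial time. At $q=p^{-0.04}$, low-degree tests need about $p^3$. Exhaustive search needs $O(p)$ in both cases.

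## 7 Discussion

Theorem 2 concerns low-degree tests. It does not prove that all polynomial-time algorithms fail. Theorems 1 and 2 match up to logarithms unless some $\pi_J$ lies between $q^2/\log^{C_1}p$ and $C_0q^2$. The logistic case of Theorem 2 indicates that richness cannot simply be dropped from Theorem 1.

The accuracy $\eta$ is fixed, and we have not tracked how the constants depend on it. The scores come from a density argument. The factors in (2) must vary across observations, so our results do not cover inputs that share one low-dimensional subspace. Our estimator also differs from the L$q$-likelihood estimator, whose convergence we do not analyze.

## 8 Conclusion

For Tucker inputs with Gaussian factors, the effective ranks of the core determine the low-degree threshold of Gaussian and Poisson tensor regression, and one efficient estimator attains it up to logarithms. Response outliers remove the benefit of every matricization whose effective rank is well above $q^{-2}$. Two questions remain open: the threshold for non-Gaussian factors, and the threshold for input outliers when the effective ranks grow.

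## Supplementary Materials

Throughout, $\Lambda$ denotes a fixed power of $\log p$ that may change from line to line. We use three standard facts.

**(F1)** A polynomial $Y$ of degree $k$ in Gaussian variables satisfies $\|Y\|_r\le(Cr)^{k/2}\|Y\|_1$ for $r\ge2$ (Janson, 1997).

**(F2)** A smooth vector-valued function of a standard Gaussian vector satisfies $\|F-\mathbf EF\|_r\le C\sqrt r\,\big\|\|\nabla F\|_F\big\|_r$ for $r\ge2$ (Pisier, 1986). If $F$ is scalar and even, then $\mathbf E\nabla F=0$. Applying the inequality twice gives $\|F-\mathbf EF\|_r\le Cr\big\|\|\nabla^2F\|_F\big\|_r$.

**(F3)** Let $\mathbf Z_1,\dots,\mathbf Z_n$ be i.i.d. $d_1\times d_2$ matrices with mean of the sample $\bar{\mathbf Z}$. Put $\nu=\max(\|\mathbf E\mathbf Z\mathbf Z^\top\|,\|\mathbf E\mathbf Z^\top\mathbf Z\|)$. Then (Tropp, 2016)

$$\mathbf E\|\bar{\mathbf Z}-\mathbf E\mathbf Z\|\le C\log(d_1+d_2)\Big(\sqrt{\nu/n}+n^{-1}\big(\mathbf E\max_i\|\mathbf Z_i\|^2\big)^{1/2}\Big).$$

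In our applications $\mathbf Z$ is a bounded score times a Gaussian polynomial matrix $\mathbf Y$, and $n\le p^m$. By (F1), the last square root is then at most $\Lambda(\mathbf E\|\mathbf Y\|_F^2)^{1/2}$.

### S1 Proof of Lemma 1, and Richness

Expanding each $\xi_l\xi_l^\top$ around the identity gives

$$\mathbf E[z^2\mid\xi_I]=\sum_{L\subseteq I}\Big\langle\rho_L(\mathcal T),\bigotimes_{l\in L}(\xi_l\xi_l^\top-\mathbf I)\Big\rangle. \tag{7}$$

The covariance of $\xi\xi^\top-\mathbf I$ is twice the projection onto symmetric matrices. The terms of (7) are therefore orthogonal, with second moments $\tau_L(\mathcal T)$.

Let $\mathbf M$ be $\mathcal T$ contracted with $\xi_{I\setminus\{j\}}$, with rows indexed by mode $j$ and columns by the modes outside $I$. The left side of (7) equals $\xi_j^\top\mathbf M\mathbf M^\top\xi_j$, whose variance in $\xi_j$ is $2\|\mathbf M\mathbf M^\top\|_F^2$. Also $\mathbf E[ww^\top\mid\xi_I]=\mathbf M\mathbf M^\top$, so $\mathbf E\langle w,w'\rangle^2=\mathbf E\|\mathbf M\mathbf M^\top\|_F^2$. This proves the equality in (5). The inequality follows from

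$$\mathbf E\|\mathbf M^\top\mathbf M\|_F^2\ge\|\mathbf E\mathbf M^\top\mathbf M\|_F^2=\pi_{[m]\setminus I}(\mathcal T)=\pi_I(\mathcal T).$$

For (6), note that $F$ is even in $\xi_j$ and

$$\|\nabla_j^2F\|_F^2=\mathbf E[\chi''(z)\chi''(z')\langle w,w'\rangle^2\mid\xi_I],$$

where $z'$ is the redrawn copy of $z$. Apply (F2), Hölder's inequality and (F1). ∎

*Richness.* By the Hahn–Banach theorem, it suffices to show that no nonzero finite signed measure $\mu$ annihilates the available functions in $C_0(\mathbb R)$.

For the Poisson family, $\psi(y)=(1-t)^y$ gives $\varphi_t(\theta)=\exp(-te^\theta)$ for $0<t\le1$. Both $\varphi_t-\varphi_1$ and $\varphi_t''$ lie in $C_0(\mathbb R)$. The Laplace transform $L(t)=\int\exp(-te^\theta)\,d\mu(\theta)$ is analytic for $t>0$ and vanishes at infinity. Annihilating the first collection makes $L$ constant. Annihilating the second gives $(t\,d/dt)^2L=0$. In either case $L=0$, so $\mu=0$.

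For the Gaussian family, take translates of a Gaussian density as scores. The convolution of $\mu$ with a Gaussian is then zero or affine, and it vanishes at infinity. Again $\mu=0$.

### S2 Proof of Theorem 1

Here $C$ depends only on $m,R,s$. We take $\delta$ small, choose the scores by (4), and then take $C_0$ large. The subspaces $U_j$ always have dimension at most $C$.

We repeatedly use the following observation. Suppose $\mathcal B'$ has CP rank at most $R$ and $\|\mathbf W-\rho_{\{j\}}(\mathcal B')\|\le\epsilon$. Let $\boldsymbol\Pi$ project onto the $R$ leading left singular vectors of $\mathbf W$. Then $\|(\mathbf I-\boldsymbol\Pi)\rho_{\{j\}}(\mathcal B')\|\le2\epsilon$, so

$$\|\mathcal B'-\mathcal B'\times_j\boldsymbol\Pi\|_F^2\le2R\epsilon. \tag{8}$$

**Step 1: second moments.** Put $\xi_l=\mathrm{vec}(\mathbf G_l)$. Then $z=\langle\mathcal S\otimes\mathcal B,\xi_1\circ\cdots\circ\xi_m\rangle$, with the Kronecker product taken mode by mode.

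Let $\mathbf V$ be in the range of $\mathcal P_I$, with $\|\mathbf V\|_F=1$. Expand as in (7). Since $\mathbf V$ is traceless in each mode,

$$\langle\mathbf H_I,\mathbf V\rangle=\sum_{L\supseteq I}\Theta_L,\qquad \Theta_L=\Big\langle\rho_L(\mathcal S)\otimes\mathbf V\otimes(\mathbf I_p/p)^{\otimes(L\setminus I)},\ \bigotimes_{l\in L}(\xi_l\xi_l^\top-\mathbf I)\Big\rangle.$$

Because $\mathbf V$ and $\mathbf I_p$ are symmetric in each mode, $\mathbf E\Theta_L^2=\tau_Lp^{-|L\setminus I|}$. By (7), $\mathbf E[z^2\Theta_L]$ is this same number times $\langle\rho_I(\mathcal B),\mathbf V\rangle$. Hence

$$\mathbf E\langle\mathbf H_I,\mathbf V\rangle^2=v_I,\qquad\mathbf E[z^2\mathbf H_I]=v_I\,\mathcal P_I\rho_I(\mathcal B),\qquad v_I:=\sum_{L\supseteq I}\tau_Lp^{-|L\setminus I|}\le C. \tag{9}$$

**Step 2: bias.** Consider a variance move from $A$ using $J$, so that $\pi_J\ge C_0q^2$. Fix $j\in J\setminus A$. Choose $I$ to maximize $v_I$ subject to $j\in I\subseteq J$. By (5), $v_I\ge\pi_J/C$.

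Let $\chi$ be the even part of $\varphi_2(\theta)-\theta^2$. The odd part does not contribute, because $\mathbf H_I$ is even in $\xi_j$. By (4) and the symmetry of $z$, we have $\|\chi''(z)\|_4\le\delta$.

The index $z$ depends on $\mathbf G_l$ only through its projection onto the mode-$l$ column space of $\mathcal B$. Conditioning on these projections for $l\in L\setminus I$, and on $\xi_I$, replaces each $\mathbf I_p$ in $\Theta_L$ by a projection of rank at most $R$. The resulting variable depends only on $\xi_L$, has mean zero in $\xi_j$, and has second moment at most $C\tau_Lp^{-2|L\setminus I|}$.

Apply (6) to $\mathcal S\otimes\mathcal B$ and the set $L$. Use (5) for both $\mathcal S\otimes\mathcal B$ and $\mathcal S$, together with $\pi_{L'}(\mathcal S\otimes\mathcal B)\le s^4\pi_{L'}$. This gives

$$|\mathbf E[\chi(z)\Theta_L]|\le C\delta\,p^{-|L\setminus I|}\max_{j\in L'\subseteq L}\tau_{L'}\le C\delta\max_{j\in L'\subseteq L}v_{L'\cap I}\le C\delta v_I.$$

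The last inequality uses the choice of $I$.

By (9), the outliers change $\mathbf E[\psi_2(y)\langle\mathbf H_I,\mathbf V\rangle]$ by at most $2q\|\psi_2\|_\infty\sqrt{v_I}$. For large $C_0$, this is at most $\delta v_I$. Removing traces changes $\rho_I(\mathcal B)^{\rm sym}$ by at most $C/\sqrt p$ in Frobenius norm. Thus, for large $p$,

$$\big\|v_I^{-1}\mathbf E[\psi_2(y)\mathbf H_I]-\rho_I(\mathcal B)^{\rm sym}\big\|_F\le C\delta. \tag{10}$$

**Step 3: the variance step.** Condition on earlier rounds. Put $d=|I\setminus A|$ and $\mathcal B'=\mathcal B\times_{l\in I\cap A}\boldsymbol\Pi_l$. Let $\mathbf Y$ be the $p^d\times p^d$ matrix obtained by tracing $\mathbf H_I$ against $\boldsymbol\Pi_l$ for $l\in I\cap A$.

By (9), $\|\mathbf E\mathbf Y^2\|\le Cv_Ip^d$ and $\mathbf E\|\mathbf Y\|_F^2\le Cv_Ip^{2d}$. By (F3), the batch average of $\psi_2(y)\mathbf Y/v_I$ has expected operator-norm deviation at most

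$$\Lambda\Big(\sqrt{p^d/(Nv_I)}+p^d/(N\sqrt{v_I})\Big).$$

This is $o(1)$ when $N\ge p^{|J\setminus A|}\pi_J^{-1}\log^{C_0}p$. By (10), the average is then within $C\delta$ of $\rho_{I\setminus A}(\mathcal B')^{\rm sym}$ in operator norm, with probability tending to one.

The target has rank at most $2^mR^2$. Rank truncation therefore leaves an error of at most $C\delta$ in nuclear norm. Partial traces do not increase that norm, and they turn the target into $\rho_{\{j\}}(\mathcal B')$. So (8) applies with $\epsilon=C\delta$. The unknown scale $v_I$ does not affect singular vectors.

**Step 4: the mean step.** By isotropy and (4), for large $C_0$,

$$\|\mathbf E[\psi_1(y)\mathcal X]-\mathcal B\|_F\le\delta+2q\|\psi_1\|_\infty\le2\delta. \tag{11}$$

Now put $d=m-|A|$ and $\mathcal B'=\mathcal B\times_{l\in A}\boldsymbol\Pi_l$. In bases of the $U_l$, the matrices $\mathbf M_1,\mathbf M_2$ have $p$ rows and $P\le Cp^{d-1}$ columns. Let $\mathbf M$ be their mean, and let $\mathbf Y$ be the corresponding matricization of a single input.

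For a fixed $p\times P$ matrix $\mathbf W$, isotropy bounds the variance parameter of $\mathbf Y\mathbf W^\top$ in (F3) by $p\|\mathbf W\|^2$. It also gives $\mathbf E\|\mathbf Y\mathbf W^\top\|_F^2\le p^2\|\mathbf W\|^2$. Applying (F3) to $\mathbf Y\mathbf W^\top$ and to $\mathbf Y$, we get

$$\mathbf E\|(\mathbf M_k-\mathbf M)\mathbf W^\top\|\le\Lambda\sqrt{p/N}\,\|\mathbf W\|,\qquad \mathbf E\|\mathbf M_k-\mathbf M\|\le\Lambda\Big(\sqrt{(p+P)/N}+\sqrt{pP}/N\Big).$$

Write

$$\mathbf M_1\mathbf M_2^\top-\mathbf M\mathbf M^\top=(\mathbf M_1-\mathbf M)\mathbf M_2^\top+\mathbf M(\mathbf M_2-\mathbf M)^\top.$$

The batches are independent, so the expected norm of this difference is $o(1)$ when $N\ge\max(p,p^{d/2})\log^{C_0}p$. By (11), (8) again applies with $\epsilon=C\delta$.

**Step 5: conclusion.** Follow an optimal sequence in (3), which has at most $m$ moves. Let $e_t$ be the largest error $\|\mathcal B-\mathcal B\times_j\boldsymbol\Pi_j\|_F$ after round $t$, over the modes reached in $t$ moves. Enlarging a subspace cannot increase this error. Steps 3 and 4 give $e_t\le C\sqrt\delta+me_{t-1}$, with $e_0=0$.

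The final projection therefore loses at most $C\sqrt\delta$ of $\mathcal B$. Its range has bounded dimension, so the last average has vanishing variance. By (11), $\|\hat{\mathcal B}-\mathcal B\|_F\le C\sqrt\delta\le\eta$ with probability tending to one. ∎

### S3 Proof of Theorem 2

Here $C$ depends on $m$ and the family. Integrals over $y$ use the base measure of the family. Call a nonnegative variable $Y$ *tame* if $\|Y\|_r\le(Cr)^C$ for all $r\ge2$. Sums and products of boundedly many tame variables are tame. A tame variable satisfies $\mathbf E[Y^2\mathbf 1\{Y>\Lambda\}]\le p^{-2m}$ for a suitable $\Lambda$.

**Step 1: the prior.** Let $\kappa=q^2/\log^{C_1}p$ and $N^*=N^*(\kappa)$. Let $A$ be a maximal set reachable from $\emptyset$ by moves of cost less than $N^*$. Then $A\ne[m]$, and every move from $A$ costs at least $N^*$. Put $d=|A^c|$, so that $p^{d/2}\ge N^*$.

Take $\mathcal B=u_1\circ\cdots\circ u_m$. The unit vectors $u_j$ are fixed for $j\in A$, and are independent and uniform otherwise. In this section $\xi_j=\mathbf G_j^\top u_j$, so $z=\langle\mathcal S,\xi_1\circ\cdots\circ\xi_m\rangle$.

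With $y$ and $\xi_A$ fixed, write the Hoeffding decomposition of $f=f_z(y)$ as

$$f=\sum_{J\subseteq A^c}f^J,\qquad f^J=\prod_{j\in J}(1-\mathbf E_j)\,\mathbf E[f\mid\xi_{J\cup A}].$$

For $\emptyset\ne J\subsetneq A^c$, define

$$\bar\pi_J=\max\{\pi_I:\ I\subseteq J\cup A,\ I\not\subseteq A\}.$$

Call such a set $J$ *hidden* if $\bar\pi_J<\kappa$, and *visible* otherwise. For visible $J$, the maximizing $I$ gives an allowed move from $A$. Therefore

$$\bar\pi_J\le p^{|J|}/N^*\qquad\text{for visible }J. \tag{12}$$

**Step 2: an envelope.** Let $Z\sim N(0,1)$, and define the probability density

$$\omega=\tfrac13\Big(f_3+f_{-3}+\sum_{i\ge1}2^{-i}\,\mathbf Ef_{2^iZ}\Big).$$

For $\sigma>0$ and $a\in\mathbb R$, put $x=\sigma(a+Z)$ and $W=(1+Z^6)(1+y^2\mathbf 1\{|x|\le2\})$. We claim that

$$\mathbf E_Z[f_x(y)W]\le C(1+\sigma)(1+|a|)^2\,\omega(y). \tag{13}$$

For $|x|\le2$, we have $(1+y^2)f_x(y)\le C(f_3(y)+f_{-3}(y))$.

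For $|x|>2$, put $t=\sigma(1+|a|)$. The density of $x$, multiplied by $1+Z^6$, is at most $C(1+|a|)t^{-1}e^{-x^2/(8t^2)}$. The function $t^{-1}e^{-x^2/(8t^2)}$ increases on $0<t\le1$, so we may replace $t$ by $\max(t,1)$. Choose $i\ge1$ with $2t\le2^i<4t$. The bound is then at most $C(1+|a|)$ times the density of $2^iZ$. Since $\mathbf Ef_{2^iZ}\le3\cdot2^i\omega$, (13) follows.

**Step 3: the size of the components.** Let $h_0(y,\xi_A)$ be any function with

$$h_0\ge(f^\emptyset+q\omega)/2, \tag{14}$$

and write $\|v\|_*^2=\mathbf E\int v^2/h_0\,dy$.

Suppose $Y$ is tame when $y$ is drawn from $f$. It may depend on auxiliary randomness. Splitting at $Y=\Lambda$, and using (14) and $q\ge p^{-m}$, gives

$$\mathbf E\int\frac{\omega}{h_0}fY\,dy\le2\Lambda+\frac2q\,\mathbf E[Y\mathbf 1\{Y>\Lambda\}]\le3\Lambda. \tag{15}$$

Fix $\emptyset\ne J\subsetneq A^c$, $j\in J$ and $l\in A^c\setminus J$. Put $I=J\cup A$ and $F=\mathbf E[f\mid\xi_I]$. Reversing both $\xi_j$ and $\xi_l$ preserves $z$, so $F$ is even in $\xi_j$.

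Given all modes except $l$, the pair $(z,w)$ with $w=\nabla_{\xi_j}z$ is centered Gaussian. Write $z=\sigma Z$ and $w=\beta Z+w_\perp$, with $w_\perp$ independent of $Z$. With $f''$ denoting the second derivative in $\theta$,

$$\mathbf D:=\mathbf E_l[f''ww^\top]=\mathbf E_l[f''Z^2]\,\beta\beta^\top+\mathbf E_l[f'']\,\mathrm{Cov}(w_\perp).$$

Consequently $-\Psi\boldsymbol\Gamma\preceq\mathbf D\preceq\Psi\boldsymbol\Gamma$, where

$$\boldsymbol\Gamma=\mathbf E_l[ww^\top],\qquad\Psi=\max(|\mathbf E_lf''|,|\mathbf E_lf''Z^2|).$$

To bound $\Psi$, take a smooth cutoff $\zeta$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Then $|(\zeta f)''|\le C(1+y^2)f\,\mathbf 1\{|z|\le2\}$. For $(1-\zeta)f$, integrate by parts twice in $Z$. This produces $\sigma^{-2}$ times a polynomial of degree at most four, and $\sigma^{-2}\le Z^2$ when $|z|\ge1$. By (13),

$$\Psi\le C\,\mathbf E_l[fW]\le C(1+\sigma)\omega. \tag{16}$$

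Let a single prime denote a copy with the modes outside $I$ redrawn. The semidefinite bounds on $\mathbf D$ imply

$$\|\nabla_j^2F\|_F^2=\mathbf E[\langle\mathbf D,\mathbf D'\rangle\mid\xi_I]\le\mathbf E[\Psi\Psi'\langle\boldsymbol\Gamma,\boldsymbol\Gamma'\rangle\mid\xi_I]. \tag{17}$$

The nonnegative polynomial $\langle\boldsymbol\Gamma,\boldsymbol\Gamma'\rangle$ has mean $\mathbf E\langle w,w'\rangle^2\le C\bar\pi_J$, by (5). By (F1), both $\langle\boldsymbol\Gamma,\boldsymbol\Gamma'\rangle/\bar\pi_J$ and $\sigma$ are tame. The variable $W$ is also tame, since $y$ has uniformly exponential tails for $|z|\le2$.

Apply the last bound in (16) to both factors in (17), and use (F2). This shows that

$$\frac{|f^J|}{\omega(y)\sqrt{\bar\pi_J}}\quad\text{is tame, uniformly in }y. \tag{18}$$

Next apply the middle bound in (16) to $\Psi$ and the last bound to $\Psi'$. Using (F2) conditionally on $\xi_A$, and then (15), we obtain

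$$\|f^J\|_*^2\le C\,\mathbf E\int\frac\omega{h_0}f\,W(1+\sigma')\langle\boldsymbol\Gamma,\boldsymbol\Gamma'\rangle\,dy\le\Lambda\bar\pi_J. \tag{19}$$

For a function $v$, let $v_{[\alpha]}$ be its Hermite component of degree $\alpha_j$ in $\xi_j$, for $j\in A^c$. Fix any $l\in A^c$, and let $\tilde f$ be $f$ with $\xi_l$ replaced by a $2^{-1/2}$-correlated copy. By (13), $\mathbf E[\tilde f\mid\xi]\le C(1+\sigma)(1+|Z|)^2\omega$. Applying (15) to $\tilde f$ gives

$$\sum_\alpha2^{-|\alpha|}\|f_{[\alpha]}\|_*^2\le\big\|\mathbf E[\tilde f\mid\xi]\big\|_*^2\le\Lambda. \tag{20}$$

None of these powers of $\log p$ depends on $C_1$.

**Step 4: the outliers.** Let $\Delta$ be the sum of $f^J$ over hidden $J$. Then $\int\Delta\,dy=0$. Define

$$\tilde\Delta=\Delta\,\mathbf 1\{|\Delta|\le q\omega/4\},\qquad\Delta_0=\tilde\Delta-\omega\int\tilde\Delta\,dy,\qquad g=\omega-\frac{1-q}q\Delta_0.$$

Since $|\Delta_0|\le q\omega/2$, the function $g$ is a probability density in $y$, and $g\ge\omega/2$.

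Under $\mathbb P$, draw $y$ from

$$h=(1-q)f+qg=(1-q)(f-\Delta_0)+q\omega.$$

This is an instance of (1), with outlier density $\mathbf E[g\mid\mathcal X]$. Under $\mathbb Q$, draw $y$ from $h_0=\mathbf E[h\mid\xi_A]$, independently of $\mathbf G_j$ for $j\in A^c$. Then (14) holds, and $\mathbf E_{\mathbb Q}[\psi(y)\mathcal X]=0$.

In $L^2(dy/\omega)$, the function $\Delta-\Delta_0$ is the projection of $\Delta-\tilde\Delta$ orthogonal to $\omega$. By (18), $|\Delta|/(\omega\sqrt\kappa)$ is tame. Also $q/\sqrt\kappa=\log^{C_1/2}p$. For large $C_1$ it follows that

$$\|\Delta-\Delta_0\|_*^2\le\frac2q\,\mathbf E\int\frac{\Delta^2}\omega\mathbf 1\{|\Delta|>q\omega/4\}\,dy\le2p^{-m}. \tag{21}$$

**Step 5: the low-degree bound.** Put $c_\alpha=\|h_{[\alpha]}\|_*^2$, so $c_0=1$. Put $\lambda=\sqrt{\ell/p}$. The hypothesis gives $\ell\le\sqrt p$, so $\lambda\le1/2$ for large $p$.

For each $j$, the statistic $T$ has total degree at most $\ell$ in the mode-$j$ factor matrices of the $N$ observations. Hence $\mathbf E_{\mathbb P}T=\mathbf E_{\mathbb Q}[T\bar L]$, where

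$$\bar L=\mathbf E_u\sum_{\alpha^{(1)},\dots,\alpha^{(N)}}\ \prod_{i=1}^N\frac{h_{[\alpha^{(i)}]}}{h_0}(y_i,\xi^{(i)}).$$

The sum runs over tuples with $n_j:=\sum_i\alpha_j^{(i)}\le\ell$ for each $j$.

Let $u'$ be an independent draw from the prior. Then $0\le\mathbf E\langle u_j,u_j'\rangle^n\le(n/p)^{n/2}$. The vectors $\mathbf G_j^\top u_j$ and $\mathbf G_j^\top u_j'$ have correlation $\langle u_j,u_j'\rangle$, so orthogonality of Hermite components gives

$$\mathbf E_{\mathbb Q}\bar L^2=\sum\prod_ic_{\alpha^{(i)}}\prod_{j\in A^c}\mathbf E\langle u_j,u_j'\rangle^{n_j}\le\Big(1+\sum_{\alpha\ne0}c_\alpha\lambda^{|\alpha|}\Big)^N. \tag{22}$$

The nonconstant components of $h/(1-q)$ have three sources:

- A visible $f^J$ is even and centered in each mode of $J$, so it has degree at least $2|J|$.
- The component $f^{A^c}$ has degree at least $d$.
- The remainder $\Delta-\Delta_0$ is bounded by (21).

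Combining (19)–(21) with (12) and $p^{d/2}\ge N^*$ yields

$$\sum_{\alpha\ne0}c_\alpha\lambda^{|\alpha|}\le\Lambda\sum_{J\text{ visible}}\bar\pi_J\lambda^{2|J|}+\Lambda(2\lambda)^d+4p^{-m}\le\frac{\Lambda\ell^m}{N^*}.$$

For large $C_1$, (22) is therefore $1+o(1)$. Since $\mathbf E_{\mathbb Q}\bar L=1$, the Cauchy–Schwarz inequality proves the claim.

For logistic regression with zero intercept, take $A=\emptyset$. Because $f_z+f_{-z}=1$, every $f^J$ with $\emptyset\ne J\ne[m]$ vanishes. Only the term $\Lambda(2\lambda)^m$ remains, which gives the last assertion. ∎

### S4 Proof of Theorem 3

We use the fact that an outlier can only add a positive semidefinite term to a Gram matrix. This is also the basis of robust principal component analysis in Jambulapati et al. (2020). Here $C$ depends on $m,R,s,\pi_0$. Put $q_0=1/C_2$, keep at most $p^m$ observations, and split them into two batches of size $n$.

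By richness, after adding a constant $c$, there is a bounded score $\psi_3\ge0$ with $\|\varphi_3(z)-z^2-c\|_2\le\delta$. Fix $j$, and put

$$\mathbf Y=p^{1-m}\rho_{\{j\}}(\mathcal X),\qquad\rho=\rho_{\{j\}}(\mathcal B),\qquad v=v_{\{j\}}\ge2\pi_0.$$

We have $\mathbf E\mathbf Y=\mathbf I$, and $\|x^\top\mathbf Yx\|_2\le C$ for unit $x$, by (F1). By (9), the clean mean $\boldsymbol\Sigma=\mathbf E[\psi_3(y)\mathbf Y]$ satisfies

$$\|\boldsymbol\Sigma-a\mathbf I-v\rho\|\le C\delta$$

for some scalar $a$.

On the first batch, form $\boldsymbol\Sigma_w=n^{-1}\sum_iw_i\psi_3(y_i)\mathbf Y_i$. Minimize the sum of its $R+1$ largest eigenvalues over $w\in[0,1]^n$ with $\sum_iw_i\ge(1-2q_0)n$. This is a semidefinite program. Let $\hat w$ solve it to accuracy $\delta$.

For the analysis, replace each outlier by an independent clean observation to obtain an ideal sample. The following two bounds hold with probability tending to one.

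*Upper bound.* The indicator of the clean observations is feasible. Its matrix is dominated by the ideal average, which is within $\delta$ of $\boldsymbol\Sigma$ by (F3). So the objective at $\hat w$ is at most $(R+1)a+v\,\mathrm{Tr}\rho+C\delta$.

*Lower bound.* Fix a truncation level $M$. The functions $\psi_3(y)\min(x^\top\mathbf Yx,M)$, indexed by unit $x$, are bounded. Their subgraphs are defined by a bounded number of quadratic inequalities in $x$, so they have VC dimension $O(p)$ (Goldberg and Jerrum, 1995). Their ideal averages therefore converge uniformly. For all feasible $w$ and unit $x$,

$$x^\top\boldsymbol\Sigma_wx\ge x^\top\boldsymbol\Sigma x-\|\psi_3\|_\infty\big(C/M+4q_0M+o(1)\big).$$

Taking $M$ large and then $q_0$ small makes the loss at most $\delta$.

It follows that $\mathbf F=\boldsymbol\Sigma_{\hat w}-(a-C\delta)\mathbf I-v\rho$ is positive semidefinite. Take the trace of $\boldsymbol\Sigma_{\hat w}$ on an $(R+1)$-dimensional subspace containing the range of $\rho$ and a leading eigenvector of $\mathbf F$. Comparison with the upper bound gives $\|\mathbf F\|\le C\delta$. By (8), the $R$ leading eigenvectors of $\boldsymbol\Sigma_{\hat w}$ span a subspace $U_j$ that loses at most $C\sqrt\delta$ of $\mathcal B$.

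Finally, take an orthonormal basis of $U_1\otimes\cdots\otimes U_m$. For each of its $R^m$ elements $\mathcal T$, average $\psi_1(y)\langle\mathcal X,\mathcal T\rangle$, clipped to $[-M,M]$, over the second batch. By (4), this estimates $\langle\mathcal B,\mathcal T\rangle$ with vanishing variance and bias at most $\delta+\|\psi_1\|_\infty^2/M+2q_0M$. For large $M$ and small $q_0$, the total error is at most $C\sqrt\delta\le\eta$. ∎
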